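\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{$\lceil\log_d H\rceil$ Steps of Gradient Descent are the Optimal In-Context Learner with One Layer of $H$-Head Softmax Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For in-context linear regression, the best single head of linear self-attention performs one step of gradient descent (GD). We determine what the best layer of softmax attention does when it has $H$ heads. Let the context length be proportional to the dimension $d$, and allow linear token embeddings that depend on the position. If $d^{k-1}\ll H\ll d^k$, then every near-minimizer of the pre-training loss, over all weights and all embedding dimensions, computes $k$ steps of GD with momentum, up to a vanishing error. Each further step therefore multiplies the number of heads by $d$. Coming within $\varepsilon$ of the Bayes loss takes $\Theta(d^{k(\varepsilon)-1})$ heads for an explicit $k(\varepsilon)\asymp\log(1/\varepsilon)$, so no polynomial number of heads is Bayes-optimal. The same thresholds hold, up to logarithmic factors, for arbitrary nonlinear embeddings, under bounds on the weights that are not needed for $k\le2$. We also extend the results to general covariances and to nonlinear Gaussian process targets.
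\end{abstract}

\section{Introduction}

Transformers trained on random linear regression prompts learn to predict about as well as ridge regression, the Bayes-optimal rule \citep{garg,akyurek}. The usual explanation relies on depth. A layer can perform a step of GD, and $O(\log(1/\varepsilon))$ layers with a few heads each solve a well-conditioned ridge problem to accuracy $\varepsilon$ \citep{vonoswald,bai}.

Mahankali, Hashimoto and Ma \citep{mahankali}, and independently \citep{ahn,zhang}, proved that one step of GD is the global minimizer of the pre-training loss for one head of linear self-attention. Mahankali et al.\ found the same minimizer for nonlinear targets, suggested that the architecture forces it, and asked what happens with several heads. With linear attention, a sum of heads is still a sum of contributions from single examples. Softmax attention is different, since its normalization couples the examples. This raises the question of whether heads can replace layers, and at what price.

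\textbf{Contributions.} We answer this question when the number of examples is proportional to $d$. Let $g_k$ be the prediction made after $k$ steps of an explicit momentum GD iteration. In Section~\ref{sec:main} we show that every attention-only layer $f$ with $H$ softmax heads has loss
\begin{align}
L(f)\ \ge\ L(g_k)+\tfrac12\,\E(f-g_k)^2-C\Big(\frac{H}{d^k}+\frac1d\Big)\,,
\end{align}
and that $g_k$ can be approximated once $H\gg d^{k-1}$. The optimal loss is thus a staircase in $\log_dH$, and on each stair the optimal algorithm is asymptotically unique.

Section~\ref{sec:embed} allows the logits and values to be arbitrary functions of an example and the query, which covers any MLP placed before the attention layer. In particular, with $o(d/\log^2d)$ heads, no embedding and no choice of weights asymptotically improves on one step of GD. Sections~\ref{sec:cov} and~\ref{sec:nonlinear} show that the other two findings of \citep{mahankali} persist on every stair. The covariate distribution determines a pre-conditioner, while nonlinear Gaussian process targets change only the hyperparameters.

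\textbf{Related Works.} Multi-head softmax attention for in-context regression is analyzed in \citep{chen,cui,he}. The closest of these works is by He, Pan, Chen and Yang \citep{he}. They show that two or more heads approximate a debiased single step of GD, and they study optimality within a restricted family of weights. Our lower bound covers all weights, and we identify how many heads are needed to do better. Other works obtain several steps of GD from chain of thought \citep{huang,cai}, or bound the required depth from below \citep{gatmiry}.

Lower bounds for general one-layer transformers usually come from communication complexity \citep{sanford} or VC dimension \citep{kozachinskiy}. Communication bounds cannot exceed the size of the prompt, whereas our bounds exceed every polynomial in it. For Boolean inputs, Rajaraman, Sundaram and Tesfaye \citep{rajaraman} show that $k$-bit parity needs $k$ heads and, by counting, that most functions need exponentially many. Amsel, Yehudai and Bruna \citep{amsel} prove lower bounds on the number of low-rank heads. We place no restriction on rank.

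Several of our ingredients are classical. The iteration below is approximate message passing with a Gaussian prior \citep{dmm}, whose optimality among first-order methods is known \citep{cmw,pedregosa}. Expansions of such iterations into walks go back to \citep{blm}. The even--odd flattening in Lemma~\ref{lem:rank} is the one that Nisan and Wigderson \citep{nw} used for iterated matrix multiplication. Our main new step is to reduce optimality of the loss to a correlation bound against a single path polynomial in the \emph{label noise} (Lemma~\ref{lem:loss}), and then to prove that bound for attention heads.

\section{Setup}\label{sec:setup}

\textbf{Linear Regression Data Distribution.} Draw independent $x_1,\dots,x_{n+1}\sim\calN(0,I_d)$, $w\sim\calN(0,\Lambda/d)$ and $\xi_1,\dots,\xi_{n+1}\sim\calN(0,1)$. Let $y_i=w^\top x_i+\sigma\xi_i$. For $\Lambda=I$ this is the distribution of \citep{mahankali} with rescaled labels. We write $x=x_{n+1}$ for the query. The tokens are $z_i=(x_i,y_i)$ for $i\le n$ and $z_{n+1}=(x,0)$, and the prompt is $\calP=(z_1,\dots,z_{n+1})$.

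We assume that $\alpha=n/d$, $\sigma$ and the eigenvalues of $\Lambda$ lie in $[1/B,B]$ for a constant $B$. After a rotation, we may take $\Lambda$ diagonal.

\textbf{One Layer of Softmax Attention.} A head with logits $\ell_i$ and scalar values $v_i$ outputs
\begin{align}\label{eq:head}
o=\frac{\sum_{i=1}^{n+1}e^{\ell_i}v_i}{\sum_{i=1}^{n+1}e^{\ell_i}}\,.
\end{align}
The prediction $f$ is the sum of the outputs of $H$ heads. Scalar values lose no generality, because the output projection and the linear readout can be merged into the value map.

The class $\calA_H$ consists of the $H$-head layers in which token $i$ is embedded as $\tilde z_i=E_iz_i+\pi_i$ and each head has
\begin{align}
\ell_i=\tilde z_i^\top W_K^\top W_Q\tilde z_{n+1}\,,\qquad v_i=h^\top W_V\tilde z_i\,.
\end{align}
Each head has its own $W_K,W_Q,W_V$. The embedding dimension and all the parameters are unrestricted. This includes raw tokens, additive positional encodings and rotary encodings.

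\textbf{Loss Function.} The pre-training loss is $L(f)=\E(f-y_{n+1})^2$. Its infimum need not be attained, so we consider near-minimizers, whose loss is within $o(1)$ of the infimum as $d\to\infty$.

\textbf{Gradient Descent with Momentum.} Let $X\in\R^{n\times d}$ have rows $x_i^\top$, and let $y,\xi\in\R^n$ collect the labels and the noise of the examples. Put $G=X^\top X/d$ and $b=X^\top y/d$. The posterior mean $\hat w=(G+\sigma^2\Lambda^{-1})^{-1}b$ minimizes the ridge objective
\[
J(u)=\frac1{2d}|Xu-y|^2+\frac{\sigma^2}{2}u^\top\Lambda^{-1}u\,.
\]
Starting from $D_0=\Lambda$ and $R_0=\tr\Lambda/d$, define the deterministic quantities
\begin{align}\label{eq:params}
D_{j+1}=\big(\alpha I+(\sigma^2+R_j)\Lambda^{-1}\big)^{-1}\,,\qquad t_j=\frac{\tr D_j}{d}\,,\qquad R_{j+1}=(\sigma^2+R_j)\,t_{j+1}\,.
\end{align}
Starting from $w_0=w_{-1}=0$, let
\begin{align}\label{eq:gd}
w_{j+1}=w_j+D_{j+1}\big[-\nabla J(w_j)+\alpha t_j(w_j-w_{j-1})\big]\,,\qquad g_j=x^\top w_j\,.
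\end{align}
For $\Lambda=I$ this is the heavy-ball method with scalar step sizes, and $R_{j+1}=(\sigma^2+R_j)/(\alpha+\sigma^2+R_j)$. In that case $g_1$ is a multiple of $\sum_iy_ix_i^\top x$, as in \citep{mahankali}.

\textbf{Additional Notation.} We write $|\cdot|$ for the Euclidean norm, $\|f\|=(\E f^2)^{1/2}$, $e_c$ for a coordinate vector, and $\Gamma(c)$ for the $c$-th entry of a diagonal matrix $\Gamma$. Unless stated otherwise, constants depend only on $k$ and $B$, and $d$ is sufficiently large.

We use two standard facts. All moments of $\|X\|_\op/\sqrt d$ are bounded. By hypercontractivity, $\E|v|^4\le C(\E|v|^2)^2$ for every vector $v$ of Gaussian polynomials of bounded degree. By Cauchy--Schwarz, such a vector satisfies
\begin{align}\label{eq:moment}
\E\big[(1+\|G\|_\op)\,|v|^2\big]\le C\,\E|v|^2\,.
\end{align}
In particular $\|g_k\|\le C$. Note also that $\|\operatorname{Cov}(y\mid X)\|_\op\le C(1+\|G\|_\op)$.

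\section{Main Result for Linear Models}\label{sec:main}

\begin{theorem}[Global Minimum with $H$ Heads]\label{thm:main}
Fix $k\ge1$ and let $\delta=H/d^k+1/d$.
\begin{enumerate}
\item[(a)] Every $f\in\calA_H$ satisfies
\[
\big|L(f)-L(g_k)-\|f-g_k\|^2\big|\le C\sqrt\delta\,\|f-g_k\|\,,
\]
and hence $L(f)\ge L(g_k)+\frac12\|f-g_k\|^2-C\delta$.
\item[(b)] If $H\ge Cd^{k-1}$, then some $f\in\calA_H$ satisfies $\|f-g_k\|^2\le C(d^{k-1}/H+1/d)$.
\item[(c)] $L(g_k)=\sigma^2+R_k+O(d^{-1/2})$.
\end{enumerate}
Consequently, if $H/d^{k-1}\to\infty$ and $H/d^k\to0$, then $\inf_{\calA_H}L=\sigma^2+R_k+o(1)$, and $f\in\calA_H$ is a near-minimizer if and only if $\|f-g_k\|\to0$.
\end{theorem}

\begin{corollary}[Heads Needed for a Given Accuracy]\label{cor:heads}
Let $\Lambda=I$, fix $\sigma$, let $n/d\to\alpha$, and compute $R_k$ with this limit. Then $R_k$ decreases strictly to a limit $R_\infty$. Fix $\varepsilon\in(0,R_0-R_\infty)$ different from every $R_k-R_\infty$, and let $k(\varepsilon)=\min\{k:R_k-R_\infty<\varepsilon\}$. The least $H$ for which some $f\in\calA_H$ is within $\varepsilon$ of the Bayes loss is $\Theta(d^{k(\varepsilon)-1})$, with constants depending on $\varepsilon,\alpha,\sigma$. Moreover,
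\[
k(\varepsilon)=\frac{\log(1/\varepsilon)}{\log(\lambda_+/\lambda_-)}+O_{\alpha,\sigma}(1)\,,
\]
where $\lambda_-<\lambda_+$ are the roots of $\lambda^2-(1+\alpha+\sigma^2)\lambda+\alpha$.
\end{corollary}

The construction for (b) uses the softmax denominator. A head whose only nonzero value sits on the query token outputs a multiple of $1/(1+\sum_{i\le n}e^{\ell_i})$ when $\ell_{n+1}=0$. Finite differences of a constant number of such heads yield a product of $k$ sums over the examples. The leading term of $g_k$ has the form $x^\top G^{k-1}b$, and expanding its $k-1$ inner indices gives $d^{k-1}$ such products. With linear embeddings our construction uses the dependence of $E_i$ on $i$. Section~\ref{sec:embed} gives a construction without positional information.

Parts (b) and (c) and the corollary are proved in Appendix~\ref{app:main}. The rest of this section proves (a). The first step is to express the error of GD through the noise. For diagonal matrices $\Gamma_0,\Gamma_1,\dots$, define $Q_{-1}=0$, $Q_0=I$ and
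\begin{align}\label{eq:Q}
Q_{j+1}=(G-\alpha I)\Gamma_jQ_j-\frac{\tr\Gamma_j}{d}\big(Q_j+\alpha\Gamma_{j-1}Q_{j-1}\big)\,.
\end{align}
For $u\in\R^n$, put $Z(\Gamma_0,\dots,\Gamma_j;u)=x^\top\Gamma_jQ_jX^\top u/d$. Let $Z_k=Z(D_0,\dots,D_k;\xi)$.

\begin{lemma}\label{lem:noise}
For $k\ge0$, with $Q_k$ in \eqref{eq:resid} built from $D_0,D_1,\dots$,
\begin{align}
g_k&=\sum_{s=1}^k(-1)^{k-s}Z(D_s,\dots,D_k;y)\,,\label{eq:gexp}\\
\hat w-w_k&=(-1)^kD_kQ_k\Lambda^{-1}\hat w\,,\label{eq:resid}\\
\E[y_{n+1}-g_k\mid\calP]&=(-1)^k\sigma^{-1}\,\E[Z_k\mid\calP]\,.\label{eq:cert}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:params}, $t_j(D_j^{-1}-\alpha I)=R_j\Lambda^{-1}$ for $j\ge1$, and $t_0D_0^{-1}=R_0\Lambda^{-1}$. Multiplying \eqref{eq:gd} by $D_{j+1}^{-1}$ shows that the vectors $u_j=D_j^{-1}w_j$, with $u_{-1}=0$, satisfy
\begin{align}\label{eq:u}
u_{j+1}=b-(G-\alpha I)D_ju_j+t_j(u_j-\alpha D_{j-1}u_{j-1})\qquad(j\ge0)\,.
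\end{align}
Without the term $b$, this is the recursion satisfied by $(-1)^jQ_j$. Adding up the contributions of the copies of $b$ that enter at times $s=1,\dots,k$ gives \eqref{eq:gexp}.

Since $b-G\hat w=\sigma^2\Lambda^{-1}\hat w$, the vectors $\hat u_j=D_j^{-1}\hat w$, with $\hat u_{-1}=0$, also satisfy \eqref{eq:u}. Hence $\hat u_k-u_k=(-1)^kQ_k\Lambda^{-1}\hat w$, which is \eqref{eq:resid}.

Finally, $\sigma X^\top\xi/d=b-Gw$, so $\E[X^\top\xi/d\mid\calP]=\sigma\Lambda^{-1}\hat w$. Together with \eqref{eq:resid} and $\E[y_{n+1}\mid\calP]=x^\top\hat w$, this gives \eqref{eq:cert}.
\end{proof}

Next we show that $Z$ is close to a sum over paths that alternate between examples and coordinates. Define
\begin{align}\label{eq:V}
V(\Gamma_0,\dots,\Gamma_j;u)=\frac1{d^{j+1}}\sum_{\substack{i_0,\dots,i_j\in[n]\text{ distinct}\\c_0,\dots,c_j\in[d]\text{ distinct}}}u_{i_0}\,(e_{c_j}^\top x)\prod_{r=0}^j\Gamma_r(c_r)X_{i_rc_r}\prod_{r=1}^jX_{i_rc_{r-1}}\,,
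\end{align}
and let $V_k=V(D_0,\dots,D_k;\xi)$. The terms of $V_k$ are distinct multilinear monomials in independent Gaussians. They are orthogonal, so $\|V_k\|\le C$.

\begin{lemma}\label{lem:path}
If $j$ and the entries of $\Gamma_0,\dots,\Gamma_j$ are bounded by constants, then for $u=\xi$ and for $u=y$,
\[
\|Z(\Gamma_0,\dots,\Gamma_j;u)-V(\Gamma_0,\dots,\Gamma_j;u)\|^2\le C/d\,.
\]
\end{lemma}

The proof is a count of walks, given in Appendix~\ref{app:main}. We can now rewrite the loss of an arbitrary predictor. The next lemma plays the role of Lemma~2 in \citep{mahankali}.

\begin{lemma}\label{lem:loss}
We have $\E[g_jV_k]=0$ for $j\le k$. For every function $f$ of the prompt with finite loss,
\[
L(f)=L(g_k)+\|f-g_k\|^2-\frac{2(-1)^k}{\sigma}\,\E[fV_k]+O\big(d^{-1/2}\|f-g_k\|\big)\,.
\]
\end{lemma}

\begin{proof}
Given $(w,x)$, the vectors $\omega_i=(x_i,\xi_i)$, $i\le n$, are independent standard Gaussians, and $z_i$ is a function of $\omega_i$. Each term of $V_k$ is a product of centered functions of $k+1$ different $\omega_i$. On the other hand, $g_j$ is a sum of terms that each involve at most $j$ examples. This proves the first claim.

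For the second, write $L(f)=L(g_k)+\|f-g_k\|^2-2\E[(f-g_k)(y_{n+1}-g_k)]$. Apply \eqref{eq:cert}, then Lemma~\ref{lem:path}, then the first claim.
\end{proof}

Linear attention with any number of heads is a sum of functions of single examples, so it has $\E[fV_1]=0$. Lemma~\ref{lem:loss} therefore already shows that its optimum is asymptotically one step of GD.

\textbf{Bounding the Correlation with $V_k$.} Condition on $(w,x)$ and let $\phi_i=\omega_i\omega_i^\top-I_{d+1}$. For a tuple $\bi=(i_0,\dots,i_k)$ of distinct examples, define
\[
T_\bi(f)=\E[f\cdot\phi_{i_0}\otimes\dots\otimes\phi_{i_k}\mid w,x]\,.
\]
This tensor has slots $0,\dots,k$, each holding a $(d+1)\times(d+1)$ matrix. We view it as one large matrix, with rows indexed by the even slots and columns by the odd slots.

\begin{lemma}\label{lem:rank}
If $T_\bi(f)$ has rank at most $\rho$ for all $w,x,\bi$, then
\[
|\E[fV_k]|\le C\sqrt{\rho/d^k}\,\|f-g_k\|\,.
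\]
If each $T_\bi(f)$ is only within Frobenius distance $\epsilon$ of a matrix of rank at most $\rho\le d^k$, the bound holds with an additional term $C\epsilon d^k$.
\end{lemma}

\begin{proof}
For any matrix $W$ we have $\E\langle W,\phi_i\rangle^2\le2\|W\|_F^2$. Products of the $\phi_i$ over different sets of examples are orthogonal. So for any tensors $W_\bi$,
\[
\E\Big(\sum_\bi\langle W_\bi,\phi_{i_0}\otimes\dots\otimes\phi_{i_k}\rangle\Big)^2\le2^{k+1}(k+1)!\sum_\bi\|W_\bi\|_F^2\,.
\]
By duality, every $f'$ satisfies
\begin{align}\label{eq:bessel}
\sum_\bi\|T_\bi(f')\|_F^2\le C\,\E[f'^2\mid w,x]\,.
\end{align}
As in Lemma~\ref{lem:loss}, $T_\bi(g_k)=0$, and so $T_\bi(f)=T_\bi(f-g_k)$.

By \eqref{eq:V}, $V_k=\sum_\bi\langle P,\phi_{i_0}\otimes\dots\otimes\phi_{i_k}\rangle$, where
\[
P=\frac1{d^{k+1}}\sum_{c}\Big(\prod_{r<k}D_r(c_r)\Big)\,e_{c_0}e_{d+1}^\top\otimes e_{c_1}e_{c_0}^\top\otimes\dots\otimes e_{c_{k-1}}e_{c_{k-2}}^\top\otimes x^ce_{c_{k-1}}^\top\,.
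\]
Here $c=(c_0,\dots,c_{k-1})$ runs over tuples of distinct coordinates. The vector $x^c$ is $D_kx$ with these coordinates set to zero and a zero appended.

The index $c_r$ occurs in slots $r$ and $r+1$, of which one is even and one is odd. Hence for two different tuples $c$, the even parts of the summands are orthogonal, and so are the odd parts. After normalization, the display is thus a singular value decomposition with at most $d^k$ terms, and
\[
\|P\|_\op\le C|x|\,d^{-(k+1)}\,.
\]
A matrix $T$ of rank at most $\rho$ satisfies $|\langle T,P\rangle|\le\sqrt\rho\,\|T\|_F\|P\|_\op$. Sum over the at most $n^{k+1}$ tuples $\bi$, and use Cauchy--Schwarz and \eqref{eq:bessel}:
\[
|\E[fV_k\mid w,x]|\le C\,\frac{|x|}{\sqrt d}\sqrt{\frac{\rho}{d^k}}\;\E[(f-g_k)^2\mid w,x]^{1/2}\,.
\]
Taking expectations and using Cauchy--Schwarz again proves the first claim. In the approximate case each tuple contributes an extra $\epsilon(\sqrt\rho\,\|P\|_\op+\|P\|_F)\le2\epsilon d^{k/2}\|P\|_\op$, which gives the second.
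\end{proof}

\begin{lemma}\label{lem:head}
If $o$ is a head of a layer in $\calA_H$, then $T_\bi(o)$ has rank at most $2$.
\end{lemma}

\begin{proof}
Given $(w,x)$, the logit $\ell_{n+1}$ is constant, and for $i\le n$ the logit $\ell_i$ is affine in $\omega_i$. So $\ell_i$ depends only on $\zeta_i=a_i^\top\omega_i$ for some unit vector $a_i$. For a standard Gaussian vector,
\[
\E[\phi_i\mid\zeta_i]=(\zeta_i^2-1)\,a_ia_i^\top\,.
\]
Write $o=o'+o''$, where $o'$ keeps the terms of the numerator in \eqref{eq:head} with $i=i_r$ for an odd $r$, and $o''$ keeps the rest. Then $o'$ depends on each example in an even slot only through its $\zeta_i$. Hence $T_\bi(o')$ is the product of $\bigotimes_{r\text{ even}}a_{i_r}a_{i_r}^\top$ with a tensor on the odd slots, and has rank at most one. The same holds for $o''$ with the parities exchanged.
\end{proof}

\textbf{Finishing the Proof of Theorem~\ref{thm:main}(a).} By Lemma~\ref{lem:head}, $T_\bi(f)$ has rank at most $2H$. Lemma~\ref{lem:rank} gives $|\E[fV_k]|\le C\sqrt{H/d^k}\,\|f-g_k\|$. Substituting this into Lemma~\ref{lem:loss} proves (a). \qed

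\medskip
The argument does not use the form of the softmax. Part (a) holds equally for any bounded map from logits to attention weights, including hard and masked attention.

\section{Results for Arbitrary Token Embeddings}\label{sec:embed}

We now consider \emph{general layers}. These are sums of $H$ heads \eqref{eq:head} in which $\ell_i$ and $v_i$ are arbitrary measurable functions of $(i,z_i,x)$. Any processing of single tokens and any similarity function are allowed.

\begin{theorem}[Global Minimum with Arbitrary Embeddings]\label{thm:embed}
Fix $k\ge1$.
\begin{enumerate}
\item[(a)] Some general layer $f$ with at most $Cd^{k-1}$ heads satisfies $\|f-g_k\|\le1/d$. It treats all $n$ examples alike, and it has $|\ell_i|\le\log(2n)$ and $|v_i|\le C\sqrt d\,(\log d)^{2k}$.
\item[(b)] A general layer $f$ with $H$ heads satisfies $L(f)\ge L(g_k)+\frac12\|f-g_k\|^2-o(1)$ under any one of the following conditions:
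\begin{enumerate}
\item[(i)] $|\ell_i|\le p$ and $|v_i|\le e^p$, where $p\ge\log d$ and $Hp^2=o(d^k)$;
\item[(ii)] the logits are arbitrary and $|v_i|\le U\sqrt d$, where $HU(\log d)^{2k+2}=o(d^k)$;
\item[(iii)] the logits and values are arbitrary, $k\le2$, and $H\log^2d=o(d^k)$.
\end{enumerate}
\end{enumerate}
\end{theorem}

For example, let $H=\lceil d^\gamma\rceil$ for a non-integer $\gamma>0$, and let $p=U=d^{o(1)}$ grow faster than every power of $\log d$. Under the bounds in either (i) or (ii), the near-minimizers compute $\lceil\gamma\rceil$ steps of \eqref{eq:gd}. For $\gamma<2$ no bounds are needed.

By Lemma~\ref{lem:loss}, each case of (b) reduces to a bound on $\E[fV_k]$. In case (i), the denominator of a head is a Cauchy kernel, which is close to a kernel of rank $O(p^2)$. In case (ii), we represent a head as a race between exponential clocks, and use that deleting an example matters only when that example wins. In case (iii), the level sets of $f$ have small VC dimension. The proofs are in Appendix~\ref{app:embed}.

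\section{Results for Different Data Covariance Matrices}\label{sec:cov}

\textbf{Data Distribution.} Let $x_i\sim\calN(0,\Sigma)$ and $w\sim\calN(0,\Omega/d)$, with $\Sigma$ and $\Omega$ positive definite. Assume that the eigenvalues of $\Lambda=\Sigma^{1/2}\Omega\Sigma^{1/2}$ lie in $[1/B,B]$. Define $R_j$ and $t_j$ from this $\Lambda$, and let $J$ be the ridge objective with penalty $\frac{\sigma^2}2u^\top\Omega^{-1}u$.

\begin{theorem}[Global Minimum with General Covariances]\label{thm:cov}
Theorems~\ref{thm:main} and~\ref{thm:embed} hold for this distribution with $g_k=x^\top w_k$, where $w_0=w_{-1}=0$ and
\[
w_{j+1}=w_j+\big(\alpha\Sigma+(\sigma^2+R_j)\Omega^{-1}\big)^{-1}\big[-\nabla J(w_j)+\alpha t_j\Sigma(w_j-w_{j-1})\big]\,.
\]
\end{theorem}

\begin{proof}
The vectors $\Sigma^{-1/2}x_i$ and $\Sigma^{1/2}w$ have the distribution of Section~\ref{sec:setup} and produce the same labels. All our classes of layers are invariant under this change of coordinates. Finally, the vectors $\Sigma^{1/2}w_j$ satisfy \eqref{eq:gd} in the new coordinates, because $\Sigma^{1/2}\Lambda^{-1}\Sigma^{1/2}=\Omega^{-1}$.
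\end{proof}

For $\Omega=\Sigma^{-1}$, the case treated in \citep{mahankali}, every step is pre-conditioned by a multiple of $\Sigma^{-1}$.

\section{Results for Nonlinear Target Functions}\label{sec:nonlinear}

\textbf{Data Distribution.} Let $x_i\sim\calN(0,I_d)$ and $y_i=F(x_i)+\sigma\xi_i$, where $F$ is independent of the covariates and the noise. Let $\bar X$ be the matrix with rows $x_1^\top,\dots,x_{n+1}^\top$.

\begin{assumption}\label{ass:gp}
$F$ is a measurable centered Gaussian process with $\E F(u)^2\le B(1+|u|^2/d)$. Its covariance matrix $K$ at $x_1,\dots,x_{n+1}$ satisfies $K=\bar X\Lambda\bar X^\top/d+\nu I+\Delta$, where $\nu\in[0,B]$ and $\E\|\Delta\|_\op^r\to0$ for every fixed $r\ge1$.
\end{assumption}

Consider for example the kernel $a_1s+\sum_{j\ge3}a_js^j$, where $s$ is the cosine of the angle between the two inputs, $a_1>0$, $a_j\ge0$ and $\sum_ja_j<\infty$. It satisfies the assumption with $\Lambda=a_1I$ and $\nu=\sum_{j\ge3}a_j$. Indeed, in every moment, the off-diagonal part of the higher powers has Frobenius norm $O(d^{-1/2})$, and $\max_i\big||x_i|/\sqrt d-1\big|$ tends to zero. Infinitely wide random $\tanh$ networks of any fixed depth, without biases and with normalized inputs, have kernels of this form \citep{daniely}.

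\begin{theorem}[Global Minimum with Nonlinear Targets]\label{thm:nonlinear}
Suppose Assumption~\ref{ass:gp} holds, and define $g_k$ and $R_k$ with $\sigma^2+\nu$ in place of $\sigma^2$. Then both parts of Theorem~\ref{thm:embed} hold, and $L(g_k)=\sigma^2+\nu+R_k+o(1)$.
\end{theorem}

The optimal layer therefore still runs GD on a \emph{linear} regression objective, for the same number of steps. The nonlinear part of the target acts as extra noise, an effect that Letey et al.\ \citep{letey} found for linear attention with single-index targets. The proof is in Appendix~\ref{app:nonlinear}.

\section{Conclusion}

We have determined the exchange rate between softmax heads and gradient steps in one attention layer: $k$ steps take on the order of $d^{k-1}$ heads, and nothing asymptotically better is possible with $o(d^k)$ heads. Accuracy $\varepsilon$ thus costs $d^{\Theta(\log(1/\varepsilon))}$ heads in one layer, compared with $O(\log(1/\varepsilon))$ layers in known deep constructions.

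Our results concern near-minimizers for fixed $k$, positive noise and $n\asymp d$. They do not show that training finds these solutions. For $k\ge3$ we have not proved the lower bound for nonlinear embeddings that violate both (i) and (ii). The linear readout is essential, since $O(d^2)$ general heads compute $G$ and $b$, from which an unrestricted readout recovers $\hat w$.

\appendix

\section{Missing Proofs from Section~\ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Let $A=X/\sqrt d$ and $\gamma_r=\tr\Gamma_r/d$. Define $s_r\in\R^d$ and $a_r\in\R^n$ by
\begin{align*}
s_r(c_r)&=\sum A_{i_rc_r}A_{i_rc_{r-1}}\Gamma_{r-1}(c_{r-1})A_{i_{r-1}c_{r-1}}\cdots\Gamma_0(c_0)A_{i_0c_0}\xi_{i_0}\,,\\
a_r(i_r)&=\sum A_{i_rc_{r-1}}\Gamma_{r-1}(c_{r-1})A_{i_{r-1}c_{r-1}}\cdots\Gamma_0(c_0)A_{i_0c_0}\xi_{i_0}\,.
\end{align*}
The sums run over self-avoiding walks from the given vertex, in the complete bipartite graph on examples and coordinates. Thus $a_0=\xi$ and $s_0=A^\top\xi$. Put $s_{-1}=0$. We claim that
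\begin{align}\label{eq:walk}
A^\top a_r=s_r+\alpha\Gamma_{r-1}s_{r-1}+\text{error}\,,\qquad A\Gamma_rs_r=a_{r+1}+\gamma_ra_r+\text{error}\,,
\end{align}
where each entry of each error has second moment $O(1/d)$.

The entry of either left side at a vertex $q$ is a sum in which $q$ is prepended to a self-avoiding walk $(q_0,\dots,q_m)$. Here $m=2r$ in the first identity and $m=2r+1$ in the second. There are three kinds of terms.
\begin{itemize}
\item The terms in which $q$ is not on the walk sum to $s_r(q)$ and $a_{r+1}(q)$, respectively.
\item If $q=q_1$, the edge $\{q,q_0\}$ is used twice and contributes $1/d+(X_e^2-1)/d$, where $X_e$ is the corresponding entry of $X$. Fix $(q_1,\dots,q_m)$ and sum the part $1/d$ over $q_0$. Only $O(1)$ values of $q_0$ are excluded, so we obtain the factor $\alpha+O(1/d)$ or $\gamma_r+O(1/d)$. This gives the second term in \eqref{eq:walk}. The $O(1/d)$ corrections and the parts $(X_e^2-1)/d$ go into the error.
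\item The terms in which $q$ is a later vertex of the walk go into the error. Each has $m+1$ distinct edges and $m$ free vertices.
\end{itemize}
The error is therefore a sum of $O(d^m)$ terms. Each is a coefficient of size $O(d^{-(m+1)/2})$ times a product of Hermite polynomials of degree one or two in distinct entries of $X$ and $\xi$. Different products are orthogonal, and each product occurs $O(1)$ times. This proves the claim.

Let $\bar a_r,\bar s_r$ solve \eqref{eq:walk} without errors, starting from $\bar a_0=\xi$ and $\bar s_{-1}=0$. By induction and \eqref{eq:moment}, $\E|\bar a_r-a_r|^2+\E|\bar s_r-s_r|^2\le C$. Eliminating $\bar a_r$ gives
\[
\bar s_{r+1}=(G-\alpha I)\Gamma_r\bar s_r-\gamma_r(\bar s_r+\alpha\Gamma_{r-1}\bar s_{r-1})\,,
\]
so $\bar s_r=Q_rA^\top\xi$ by \eqref{eq:Q}.

Both $\bar s_j$ and $s_j$ are linear in $\xi$. Hence $\bar s_j-s_j=N\xi$ for a matrix $N$ of polynomials in $X$ with $\E\|N\|_F^2\le C$. For any $u$, the difference in the lemma equals $x^\top\Gamma_jNu/\sqrt d$. For $u\in\{\xi,y\}$, its second moment is at most $(C/d)\,\E[\|\operatorname{Cov}(u\mid X)\|_\op\|N\|_F^2]$, which is $O(1/d)$ by \eqref{eq:moment}.
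\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By \eqref{eq:gexp} and Lemma~\ref{lem:path}, it suffices to approximate $V=V(\Gamma_0,\dots,\Gamma_j;y)$ for $j\le k-1$.

\textbf{Reduction to Products.} We use color-coding \citep{ayz}. Given a partition $\chi=(I_0,\dots,I_j)$ of $[n]$, let $V^\chi$ be $(j+1)^{j+1}$ times the part of \eqref{eq:V} in which $i_r\in I_r$ for all $r$. If each example joins a uniformly random part, then $\E_\chi V^\chi=V$.

Write $V^\chi=v^\top y$, where $v$ is a vector of polynomials in $(X,x)$. Orthogonality of monomials gives $\E|v|^2\le C$, so $\|V^\chi\|\le C$ by \eqref{eq:moment}. Hence, for every $M$, some average of $M$ of the $V^\chi$ is within squared distance $C/M$ of $V$.

Fixing $c_0,\dots,c_{j-1}$ writes $V^\chi$ as a sum of at most $d^j$ products $\prod_{r=0}^j\sum_{i\in I_r}q_r(z_i)$. Each $q_r$ is a multiple of a product of two of the following linear forms: a coordinate of $x_i$, the label $y_i$, and $x^\top\Gamma x_i$ for a diagonal $\Gamma$. A product of two linear forms is a difference of two squares. So $V^\chi$ is a linear combination of $O(d^{k-1})$ functions
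\begin{align}\label{eq:product}
\prod_{r=0}^j\sum_{i\in I_r}\lambda_r(z_i)^2\,.
\end{align}
Here $\lambda_r(z_i)$ is linear in $z_i$, affine in $x$, and of degree at most two in the underlying Gaussians.

\textbf{Computing a Product.} Use the embedding $\tilde z_i=e_i\otimes(z_i,1)$. A head can then have the logits $\ell_i=\log\epsilon_r+\theta_r\lambda_r(z_i)$ for $i\in I_r$ and $\ell_{n+1}=0$, with value zero on the examples and any constant value on the query. It outputs any desired multiple of
\[
\Psi(\epsilon,\theta)=\Big(1+\sum_{r=0}^j\epsilon_r\sum_{i\in I_r}e^{\theta_r\lambda_r(z_i)}\Big)^{-1}\,.
\]
At $\epsilon=\theta=0$, the derivative $\big(\prod_r\partial_{\epsilon_r}\partial_{\theta_r}^2\big)\Psi$ equals $(-1)^{j+1}(j+1)!$ times \eqref{eq:product}. The corresponding difference quotient on the grid $\epsilon_r\in\{\eta,2\eta\}$, $\theta_r\in\{-\eta,0,\eta\}$ uses $6^{j+1}$ heads, and converges pointwise as $\eta\to0$.

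The quotient is an average of the same derivative over the box spanned by the grid. Since the denominator of $\Psi$ is at least one, for $\eta\le\eta_0$ the quotient is bounded by a fixed polynomial in the variables $|\lambda_r(z_i)|$ and $e^{\eta_0|\lambda_r(z_i)|}$. Gaussian polynomials of degree two have exponential tails, so this bound is square integrable for small $\eta_0=\eta_0(d)$. The convergence therefore holds in $L^2$.

Altogether $CMd^{k-1}$ heads achieve $\|f-g_k\|^2\le C(1/M+1/d)$. Take $M=\lfloor H/(Cd^{k-1})\rfloor$, and give the unused heads zero values.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
We have $L(g_0)=\sigma^2+R_0$. By \eqref{eq:cert} and Lemmas~\ref{lem:path} and~\ref{lem:loss},
\begin{align*}
L(g_j)-L(g_{j+1})&=\E\big[(g_{j+1}-g_j)\big((y_{n+1}-g_j)+(y_{n+1}-g_{j+1})\big)\big]\\
&=(-1)^j\sigma^{-1}\,\E[g_{j+1}V_j]+O(d^{-1/2})\,.
\end{align*}
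Substitute $b=Gw+\sigma X^\top\xi/d$ into $g_{j+1}$. The part linear in $w$ is orthogonal to $V_j$. The remaining part is a polynomial in $(x,X,\xi)$ of degree $2j+3$, whose top-degree part is
\[
(-1)^j\sigma\,x^\top D_{j+1}GD_j\cdots GD_1X^\top\xi/d\,.
\]
Each monomial of $V_j$ is multilinear of degree $2j+3$, and so is orthogonal to every other monomial of at most that degree. Matching monomials gives
\[
L(g_j)-L(g_{j+1})=\prod_{r=0}^j\frac{\alpha\tr(D_rD_{r+1})}{d}+O(d^{-1/2})\,.
\]
On the other hand, \eqref{eq:params} gives $R_{j+1}=\tr(\Lambda-\alpha\Lambda D_{j+1})/d$, and $D_{j+1}-D_j=(R_{j-1}-R_j)\Lambda^{-1}D_jD_{j+1}$ for $j\ge1$. By induction,
\begin{align}\label{eq:gap}
R_j-R_{j+1}=\prod_{r=0}^j\frac{\alpha\tr(D_rD_{r+1})}{d}\,.
\end{align}
Summing over $j<k$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:heads}]
By \eqref{eq:gap}, the positive numbers $R_j$ decrease strictly. Hence $1/t_{j+1}=\alpha+\sigma^2+R_j$ decreases to a limit $\lambda>\alpha$. Since $R_{j+1}=1-\alpha t_{j+1}$, this limit is a root of the stated quadratic. The quadratic is negative at $\alpha$, so $\lambda=\lambda_+$.

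Put $\beta=\alpha/\lambda_+^2=\lambda_-/\lambda_+<1$. For $r\ge1$, the factors $\alpha t_rt_{r+1}$ in \eqref{eq:gap} are at most $\beta$. So $R_j$ converges geometrically, and the factors converge to $\beta$ geometrically. It follows that $R_k-R_\infty=\Theta(\beta^k)$, which gives the formula for $k(\varepsilon)$.

By \eqref{eq:cert} and Lemma~\ref{lem:path}, $L(g_k)$ exceeds the Bayes loss by at most
\[
\sigma^{-2}\|Z_k\|^2\le\sigma^{-2}\prod_{r=0}^k(\alpha t_r^2)+o(1)=O_{\alpha,\sigma}(\beta^k)+o(1)\,.
\]
So the Bayes loss tends to $\sigma^2+R_\infty$.

Now let $k=k(\varepsilon)$. By Theorem~\ref{thm:main}(b) and (c), a large constant times $d^{k-1}$ heads suffice. If $k\ge2$, then $R_{k-1}-R_\infty>\varepsilon$, and Theorem~\ref{thm:main}(a) and (c), applied with $k-1$, show that a small constant times $d^{k-1}$ heads do not.
\end{proof}

\section{Missing Proofs from Section~\ref{sec:embed}}\label{app:embed}

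\begin{proof}[Proof of Theorem~\ref{thm:embed}(a)]
By \eqref{eq:u}, $g_k$ is a sum of $O(1)$ terms $x^\top\Gamma_j(G-\alpha I)\Gamma_{j-1}\cdots(G-\alpha I)\Gamma_0b$, with $j\le k-1$ and bounded diagonal matrices $\Gamma_r$. Expand the $j$ inner indices. Then $g_k$ becomes a linear combination, with coefficients $O(\sqrt d)$, of $O(d^{k-1})$ products of at most $k$ averages $\frac1n\sum_{i\le n}q(z_i,x)$. Each feature $q$ has one of the forms
\[
X_{ic}X_{ic'}-\ind\{c=c'\}\,,\qquad X_{ic}y_i\,,\qquad\frac{x^\top\Gamma(X_{ic}x_i-e_c)}{\sqrt d}\,,\qquad\frac{(x^\top\Gamma x_i)\,y_i}{\sqrt d}\,.
\]
Call an event \emph{overwhelming} if it fails with probability $O(d^{-r})$ for every fixed $r$. It is overwhelming that all these features are at most $C\log^2d$ and all these averages are at most $d^{-1/3}$ in absolute value. For the features without $y$, this follows from Gaussian tails and hypercontractivity, since their averages have second moment $O(1/d)$. For the others, condition on the covariates. Then $y$ is a centered Gaussian vector, and with overwhelming probability
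\begin{align}\label{eq:ycov}
\max_i\operatorname{Var}(y_i\mid X)\le C\,,\qquad\|\operatorname{Cov}(y\mid X)\|_\op\le d^{1/10}\,,
\end{align}
and $\|X\|_\op+|x|\le C\sqrt d$. The averages are then Gaussian with variance $O(d^{-9/10})$.

Divide each feature by $Ck\log^2d$ and clip it to $[-1/k,1/k]$. On the overwhelming event the clipping has no effect, and the coefficients become $O(\sqrt d(\log d)^{2k})$. By polarization, a product of $j\le k$ averages is a combination of $2^j$ powers $S^j$ with bounded coefficients. Here $S$ is the average of a signed sum $\tilde q$ of $j$ features, so $|\tilde q|\le1$.

For $\theta\in[0,1/2]$, take a head with $e^{\ell_i}=(1+\theta\tilde q(z_i,x))/n$ and $v_i=0$ for $i\le n$, and with $\ell_{n+1}=0$. It outputs
\[
\frac{v_{n+1}}{2+\theta S}=v_{n+1}\sum_{r\ge0}\frac{(-\theta S)^r}{2^{r+1}}\,.
\]
Fix $m=3k+3$ distinct values of $\theta$ and invert the Vandermonde matrix. This gives $m$ heads with bounded values whose sum is $S^j+O(|S|^m)$.

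Multiplying the values by the coefficients yields a layer with the stated bounds. On the overwhelming event, $|f-g_k|\le Cd^{k-1/2-m/3}(\log d)^{2k}=o(1/d)$. The complement contributes $o(1/d)$ to $\|f-g_k\|$, because $|f|\le d^C$ and $\E g_k^4\le C$.
\end{proof}

For part (b), we may assume that $f$ has finite loss. By Lemma~\ref{lem:loss} and $\|g_k\|\le C$, it suffices to show that
\begin{align}\label{eq:goal}
|\E[fV_k]|\le o(1)\cdot(1+\|f\|)\,.
\end{align}

\begin{proof}[Proof of \eqref{eq:goal} under (i)]
Fix $w,x,\bi$. Split the tokens into the examples in the even slots of $\bi$ and all the others. Each head has the form $o=(a+a')/(u+u')$, where $(a,u)$ depends on the first group, $(a',u')$ depends on the second, and $u,u'\in[e^{-p},ne^p]$.

We use the rational approximation of Cauchy kernels (see \citep{bt}). Let $\theta_1,\dots,\theta_N$ list each number $2^se^{-p}$ in this interval $m$ times, for integers $s\ge0$. Then $N=O(mp)$. Put $\psi_j(u)=\prod_{s\le j}\frac{u-\theta_s}{u+\theta_s}$. On the interval, $|\psi_N|\le3^{-m}$. Telescoping gives
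\[
\frac{1-\psi_N(u)\psi_N(u')}{u+u'}=\sum_{j=1}^N2\theta_j\,\frac{\psi_{j-1}(u)}{u+\theta_j}\cdot\frac{\psi_{j-1}(u')}{u'+\theta_j}\,.
\]
Multiply by $a+a'$. This shows that $o$ is uniformly within $e^p3^{-m}$ of a sum of $2N$ products of a bounded function of the first group and a bounded function of the second. For each such product, $T_\bi$ has rank at most one.

Choose $m=O(p)$ with $He^p3^{-m}\le d^{-k-1}$. By \eqref{eq:bessel}, $T_\bi(f)$ is within $Cd^{-k-1}$ of a matrix of rank at most $2HN=O(Hp^2)=o(d^k)$. Lemma~\ref{lem:rank} now gives \eqref{eq:goal}.
\end{proof}

For (ii) and (iii), we color both the examples and the coordinates uniformly at random with $0,\dots,k$. Call the color classes $I_r$ and $J_r$, respectively. Then $V_k$ is $(k+1)^{2k+2}$ times the average, over colorings, of
\begin{align}\label{eq:color}
\tilde V=x_{J_k}^\top D_kM_kD_{k-1}M_{k-1}\cdots D_0M_0\,,\qquad M_r=\frac1d\sum_{i\in I_r}x_{i,J_r}x_{i,J_{r-1}}^\top\,.
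\end{align}
Here subscripts $J_r$ denote subvectors, $D_r$ is restricted to $J_r$, and $x_{i,J_{-1}}$ means $\xi_i$. It suffices to prove \eqref{eq:goal} for $\tilde V$, uniformly over colorings. We may assume that no class is empty. Given $(w,x)$, the matrices $M_r$ are independent and $\E[\tilde V^2\mid w,x]\le C|x|^2/d$.

\begin{proof}[Proof of \eqref{eq:goal} under (ii)]
Condition on $(w,x)$ and consider one head $o$ with $|v_i|\le1$. Give token $i$ the clock $e^{-\ell_i}\eta_i$, where the $\eta_i$ are independent standard exponential variables. Then $o$ is the expectation over the $\eta_i$ of the value $v^*$ of the token with the smallest clock. Put $I_{k+1}=\{n+1\}$. For $0\le r\le k+1$, let $\tau_r$ be the smallest clock in $I_r$ and let $v_r^*$ be the value of its token.

We first show that for $r\le k$ and any complex function $\psi=\psi(\tau_r,v_r^*)$ with $|\psi|\le1$,
\begin{align}\label{eq:winner}
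\|\E[\psi M_r]\|_F\le C(\log d)/d\,.
\end{align}
For a real matrix $W$ with $\|W\|_F=1$, write $\langle W,M_r\rangle=\frac1d\sum_{i\in I_r}Y_i$. Each $Y_i$ is a centered quadratic polynomial in $\omega_i$ with variance one. Let $\psi^{(i)}$ be $\psi$ computed with example $i$ deleted, or zero if no example remains. It is independent of $Y_i$, and it equals $\psi$ unless $i$ has the smallest clock in $I_r$. Hence
\[
\Big|\sum_i\E[\psi Y_i]\Big|=\Big|\E\sum_i(\psi-\psi^{(i)})Y_i\Big|\le2\,\E\max_i|Y_i|\le C\log d\,,
\]
which proves \eqref{eq:winner}.

The $\tau_r$ are independent and have no atoms. Cut the line into $N\le Cd^{2k+2}$ consecutive intervals, each of probability at most $d^{-2k-2}$ for every $\tau_r$. Let $a_r$ be the index of the interval containing $\tau_r$. Except with probability $Cd^{-2k-2}$, the $a_r$ are distinct, and then
\begin{align}\label{eq:race}
v^*=\sum_{r=0}^{k+1}v_r^*\prod_{s\ne r}\ind\{a_r<a_s\}\,.
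\end{align}
Both sides always lie in $[-1,1]$. By Cauchy--Schwarz, replacing $v^*$ with the right side changes $\E[v^*\tilde V]$ by at most $C|x|d^{-k-1}$.

The event $a_r<a_s$ says that $a_s-a_r$ lies in an interval modulo $2N$. The Fourier coefficients of the indicator of an interval have absolute sum $O(\log N)$. So the right side of \eqref{eq:race} is a combination of products $\prod_r\psi_r(\tau_r,v_r^*)$ with $|\psi_r|\le1$, whose coefficients have absolute sum $O((\log d)^{k+1})$. By independence, \eqref{eq:color} and \eqref{eq:winner}, each product satisfies $|\E[\tilde V\prod_r\psi_r]|\le C|x|(\log d/d)^{k+1}$.

Averaging over $(w,x)$ gives $|\E[o\tilde V]|\le Cd^{-k-1/2}(\log d)^{2k+2}$. Rescaling the values and summing over the heads gives $|\E[f\tilde V]|\le CHUd^{-k}(\log d)^{2k+2}=o(1)$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:goal} under (iii)]
We combine two known results, in the way that VC dimension is used in one-way communication \citep{knr}.
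\begin{itemize}
\item Suppose a family of sets is indexed by $\theta\in\R^m$, and the membership of each point is decided by the sign of a polynomial of degree at most $H$ in $\theta$. Then its VC dimension is $O(m\log(2H))$ \citep{gj}.
\item Under any probability measure, a family of VC dimension $v$ has an $\epsilon$-net of size at most $e(v+1)(2e/\epsilon)^v$ for the measure of the symmetric difference \citep{haussler}.
\end{itemize}

Condition on $(w,x)$. Let $\omega'$ denote the examples in $I_{k-1}$ and $\omega''$ the others. By \eqref{eq:color}, $\tilde V=\langle M_{k-1},\Phi\rangle$, where $\Phi=aa'^\top$ depends only on $\omega''$. Here $a=D_{k-1}M_k^\top D_kx_{J_k}$, while $a'=1$ for $k=1$ and $a'=D_0M_0$ for $k=2$. These two vectors are independent. We have $\E aa^\top\preceq C(|x|^2/d)I$, and $\E a'a'^\top\preceq(C/d)I$ for $k=2$. Thus $\E\langle W,\Phi\rangle^2\le C|x|^2d^{-k}\|W\|_F^2$ for all $W$. Every set $S$ of values of $\omega''$ therefore satisfies
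\begin{align}\label{eq:Phi}
\|\E[\ind_S\Phi]\|_F\le C|x|d^{-k/2}\,.
\end{align}

Fix $t$ and let $S(\omega')=\{\omega'':f>t\}$. This set depends on $\omega'$ only through its $2H$ contributions to the numerators and denominators of the heads. After the positive denominators are cleared, membership is a polynomial inequality of degree at most $H$ in these numbers. So the sets $S(\omega')$ have a $(1/d)$-net $\mathcal S$ with $\log(2|\mathcal S|)\le CH\log^2d$. Replacing $S(\omega')$ by its nearest element of $\mathcal S$ and using Cauchy--Schwarz gives
\[
|\E[\ind\{f>t\}\tilde V]|\le\frac{C|x|}{d}+\E\max_{S\in\mathcal S}\big|\langle M_{k-1},\E[\ind_S\Phi]\rangle\big|\,.
\]
We can write $M_{k-1}=Y^\top Y'/d$ with independent standard Gaussian matrices $Y,Y'$. Given $Y$, the variable $\langle M_{k-1},W\rangle$ is a centered Gaussian with standard deviation at most $\|Y\|_\op\|W\|_F/d$. By \eqref{eq:Phi} and the Gaussian maximal inequality, the expected maximum is at most $C|x|\sqrt{H\log^2d/d^{k+1}}$.

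Now average over $(w,x)$. For every $t$ we obtain $|\E[\ind\{f>t\}\tilde V]|\le C\eta$, where $\eta^2=H\log^2d/d^k+1/d=o(1)$. The same bound holds for $-f$. Integrate over $t\in[0,s]$, and bound the remainder by H\"older's and Markov's inequalities, using $\E\tilde V^4\le C$:
\[
|\E[f\tilde V]|\le Cs\eta+\E\big[|f|\,\ind\{|f|>s\}\,|\tilde V|\big]\le Cs\eta+C\|f\|^{3/2}s^{-1/2}\,.
\]
Taking $s=\|f\|\eta^{-2/3}$ gives $|\E[f\tilde V]|\le C\eta^{1/3}\|f\|$.
\end{proof}

\section{Missing Proofs from Section~\ref{sec:nonlinear}}\label{app:nonlinear}

\begin{proof}[Proof of Theorem~\ref{thm:nonlinear}]
Build $D_j$, $Q_k$, $Z_k$ and $V_k$ with $\sigma^2+\nu$ in place of $\sigma^2$. Let $\Delta_n$ be the leading $n\times n$ block of $\Delta$, and let $\kappa$ consist of the first $n$ entries of its last column. Put
\[
S_0=X\Lambda X^\top/d+(\sigma^2+\nu)I\,,\qquad S=S_0+\Delta_n=\operatorname{Cov}(y\mid\bar X)\succeq\sigma^2I\,.
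\]
Gaussian conditioning gives
\[
\E[\xi\mid\calP]=\sigma S^{-1}y\,,\qquad\E[y_{n+1}\mid\calP]=(X\Lambda x/d+\kappa)^\top S^{-1}y\,.
\]
The ridge solution is $\tilde w=\Lambda X^\top S_0^{-1}y/d$. The identity \eqref{eq:resid} is algebraic, so it holds for $\tilde w$. With $u=X(\Lambda-(-1)^kD_kQ_k)^\top x/d$, we get
\[
\E\big[y_{n+1}-g_k-(-1)^k\sigma^{-1}Z_k\mid\calP\big]=\kappa^\top S^{-1}y+u^\top(S^{-1}-S_0^{-1})y\,.
\]
Since $S^{-1}-S_0^{-1}=-S_0^{-1}\Delta_nS^{-1}$, the second moment of the right side given $\bar X$ is at most $C\|\Delta\|_\op^2(1+|u|^2)$. As $\E|u|^4\le C$, equation \eqref{eq:cert} holds up to an error that is $o(1)$ in $L^2$.

Lemma~\ref{lem:path} for the noise vector $\xi$ does not involve the labels. The remaining steps of Lemma~\ref{lem:loss}, Lemma~\ref{lem:rank} and the three proofs of \eqref{eq:goal} use only that, conditionally, the $\omega_i$ are independent standard Gaussians and $z_i$ is a function of $\omega_i$. This is true given $(F,x)$. Also $\E g_k^4\le C$, because $g_k=v^\top y$ for a vector $v=v(X,x)$ whose norm has bounded moments, and $\|S\|_\op$ has bounded moments. So Lemma~\ref{lem:loss} holds with $o(1)$ in place of $d^{-1/2}$, and part (b) follows.

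The proof of part (a) uses the labels only through their conditional Gaussianity, \eqref{eq:ycov} and $\E g_k^4\le C$. By Assumption~\ref{ass:gp} and Markov's inequality, \eqref{eq:ycov} still holds with overwhelming probability.

Finally, $L(g_k)$ is the expectation of the quadratic form of $K+\sigma^2I$ at the vector $(v,-1)$. Dropping $\Delta$ changes it by $o(1)$ and leaves the loss in the linear model with noise variance $\sigma^2+\nu$. Theorem~\ref{thm:main}(c) gives the stated value.
\end{proof}

\end{document}
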